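# Exact Convergence Orders in Semiconductor Dopant Profiling

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A basic task in device design is to alter the doping profile of a reference device, as little as possible, so that the current through a contact moves from its reference value $J^0$ to a target $J^*$. In practice one minimizes the squared current misfit plus a small multiple of a penalty. The functional $G_\alpha$ of Hinze and Pinnau [HP02] penalizes the change of the doping, and the functional $H_\beta$ of Burger and Pinnau [BP03] the change of the total charge. We ask how fast the minimizers approach a design that meets the target exactly as the weight $\alpha$ or $\beta$ tends to zero.

The closest earlier work is that of Burger, Hinze and Pinnau [BHP07]. Their Theorem 10 concerns the one-dimensional unipolar diode and any positive ratio $q=J^*/J^0$. It states that minimizers of $H_\beta$ converge along subsequences with error $O(\sqrt\beta)$. We determine the true behavior in the same setting and the same norms, leaving aside the trivial case $q=1$.

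- For small $\beta$ the minimizers form finitely many branches. Each converges with an exact order $\beta^\theta$, where $\theta\in(0,1]$ is rational (Theorem 2).
- The order is $\beta$ whenever $q>1$. For each reference device it is $\beta$ for all but finitely many $q<1$, and for an open dense set of devices it is $\beta$ for every $q$ (Theorem 3).
- Exceptions do occur. For every $q\in(0,1)$ and every integer $k\ge2$ there is a smooth device with $\theta=1/(2k-1)$ (Theorem 4).

The last result shows that the $\sqrt\beta$ estimate is false in the generality in which it was stated, and that no smaller universal exponent can replace it. We also sharpen [BHP07, Theorem 5], which yields a unique stationary point for $1<q\le 3/2$. The optimal upper bound for $q$ is $4e^{3/2}\approx17.9$.

The general theory of Tikhonov regularization gives the rates $\sqrt\beta$ and $\beta$ under source conditions with a smallness assumption [EKN89, Neu89]. The theory of quadratic penalties gives the rate $\beta$ under a second-order sufficient condition [Ber82]. We assume neither. In finite-dimensional semialgebraic optimization, regularity for generic parameters is known from [Iof07, DIL16], and expansions of solution paths in fractional powers appear, for example, in [BM25].

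Section 2 introduces the models, and Section 3 contains the analysis of the diode. In Section 4 we prove a weaker form of Theorems 2 and 3(ii), for the distance to the set of limit designs. It covers $G_\alpha$, for which [BHP07] gives no rate as $\alpha\to0$, and certain bipolar and multi-dimensional devices.

## 2 Models and Their Limit Problems

In the Slotboom variable $u$, the unipolar diode with potential $V$ and doping $C$ is described by

$$\lambda^2V_{xx}=e^Vu-C,\quad (e^Vu_x)_x=0\quad\text{in }(0,1),\qquad V=V^*,\quad u=u_D\quad\text{on }\{0,1\}.$$

The reference potential $V^*\in H^2(0,1)$ is arbitrary. We assume throughout that $u_D>0$ and $d:=u_D(1)-u_D(0)\neq0$. The potential determines the current $J=e^Vu_x$ and the other variables:

$$J=\frac{d}{\int_0^1e^{-V}},\qquad u(x)=u_D(0)+J\int_0^xe^{-V},\qquad C=e^Vu-\lambda^2V_{xx}.\tag{1}$$

We write $J^0$ and $C^*$ for the values at $V=V^*$. The two functionals are

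$$H_\beta=\tfrac12|J-J^*|^2+\tfrac\beta2\|V_{xx}-V^*_{xx}\|_{L^2}^2,\qquad G_\alpha=\tfrac12|J-J^*|^2+\tfrac\alpha2\|C-C^*\|_{H^1}^2 .$$

The condition $(V-V^*)_{xx}=0$ at the contacts is also imposed in [BHP07]. For $H_\beta$ and its limit problem it is a natural boundary condition, satisfied automatically by (4) below. For $G_\alpha$ it means $C-C^*\in H^1_0$.

All our problems fit into the following setting.

**(A)** The Hilbert space $X$ is compactly embedded in a Banach space $Y$, the map $J:Y\to\mathbb R$ is real analytic, and the gradient $\nabla J(v)\in X$ is nonzero for every $v\in X$.

Then $J(X)$ is an open interval containing $J^0=J(0)$. We consider

$$H_\beta(v)=\tfrac12|J(v)-J^*|^2+\tfrac\beta2\|v\|^2,\qquad M(j)=\operatorname{argmin}\{\|v\|:J(v)=j\}.\tag{2}$$

The elements of $M(J^*)$ are called *limit designs*. The notation $a\asymp b$ means that $a/b$ stays between two positive constants.

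**Lemma 1.** *Assume (A).*

*(a) For $j\in J(X)$ the set $M(j)$ is nonempty. If $j_n\to j$ and $v_n\in M(j_n)$, a subsequence of $(v_n)$ converges in $X$ to an element of $M(j)$. This remains true if $M(j_n)$ is formed with continuous maps $J_n$ that converge to $J$ locally uniformly on $Y$.*

*(b) Minimizers $v_\beta$ of $H_\beta$ exist and satisfy $v_\beta\in M(J(v_\beta))$. If $J^*\in J(X)\setminus\{J^0\}$, then, uniformly over all minimizers,*

$$\operatorname{dist}(v_\beta,M(J^*))\to0,\qquad |J(v_\beta)-J^*|\asymp\beta\qquad(\beta\to0).\tag{3}$$

*Proof.* Both existence claims follow from the weak sequential continuity of $J$ on $X$.

For (a), take $w\in M(j)$. The intermediate value theorem on the line $w+\mathbb R\nabla J(w)$ gives $w_n\to w$ with $J_n(w_n)=j_n$. Hence $\limsup\|v_n\|\le\|w\|$. A weak subsequential limit $v$ of $(v_n)$ satisfies $J(v)=j$, so $\|v\|\ge\|w\|$. Therefore $v\in M(j)$ and the convergence is strong.

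For (b), the inclusion is clear. Comparison with a limit design gives $|J(v_\beta)-J^*|^2=O(\beta)$. By (a), the minimizers approach the compact set $M(J^*)$, which does not contain $0$. Stationarity gives $|J(v_\beta)-J^*|=\beta\|v_\beta\|/\|\nabla J(v_\beta)\|$, and (3) follows. ∎

For the diode and the functional $H_\beta$ we set

$$v=V^*-V,\qquad X=H^2\cap H^1_0(0,1),\qquad \|v\|=\|v_{xx}\|_{L^2},\qquad Y=C[0,1].$$

With $h=e^{-V^*}$ we have $J(v)=d/\int he^v$, so (A) holds. The multiples of $\sin\pi x$ show that every ratio $q>0$ is attainable.

The next lemma transfers rates from $v$ to the doping. Its maximum principle argument is of the kind used in [BHP07, Theorem 2]; uniqueness of the state goes back to [GS92].

**Lemma 2.** *The map $v\mapsto C$ given by (1) is an analytic diffeomorphism of $X$ onto $L^2(0,1)$.*

*Proof.* The map is analytic, and its derivative is a compact perturbation of $\lambda^2\partial_{xx}$. The density $n=e^Vu>0$ satisfies $n_x-V_xn=J$. Consider a variation $\dot V$ with $\dot C=0$. Then $\lambda^2\dot V_{xx}=\dot n$, and $y=\dot V_x$ solves

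$$\lambda^2(y_{xx}-V_xy_x)-ny=\dot J,\qquad y_x(0)=y_x(1)=0,\qquad \int y=0.$$

We may assume $\dot J\ge0$. Evaluation at a maximum point gives $\max y\le0$, so $y=0$. Thus the map is a local diffeomorphism.

It is also proper. Along a sequence for which $C$ converges in $L^2$, the inequality $-\lambda^2V_{xx}\le C$ bounds $V$ from above. Since $u$ lies between its boundary values, $n$ is bounded, and so $V$ is bounded in $H^2$. A subsequence converges uniformly, and then in $H^2$ by (1). A proper local diffeomorphism between Banach spaces is a global one. ∎

In particular, as $v\to\bar v$ in $X$,

$$\|v-\bar v\|\asymp\|C-\bar C\|_{L^2}\asymp\|V-\bar V\|_{H^2}+\|u-\bar u\|_{H^1}+\|C-\bar C\|_{L^2}.$$

The last expression is the error estimated in [BHP07].

## 3 Analysis of Unipolar Diodes

For a finite measure $f$ define $\mathcal Gf\in X$ by $\langle\mathcal Gf,\phi\rangle=\int\phi\,df$. Then

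$$-(\mathcal Gf)_{xx}(x)=\int(\min(x,y)-xy)\,df(y).$$

If $f$ is a continuous function, then $(\mathcal Gf)_{xxxx}=f$ and $(\mathcal Gf)_{xx}=0$ at the contacts. If moreover $f>0$, then $\mathcal Gf$ is concave and positive in $(0,1)$. The function $g_a=\mathcal G\delta_a$ satisfies $\|g_a\|^2=g_a(a)=a^2(1-a)^2/3$.

Put $\Lambda(v)=\log(J^0/J(v))$ and $\rho_v=he^v/\int he^v$. Then $\nabla\Lambda(v)=\mathcal G\rho_v$, and $\Lambda''(v)[\phi,\phi]$ is the variance $\operatorname{Var}_{\rho_v}\phi$. Hence $\Lambda$ is strictly convex on $X$. Every element of a set $M(j)$ satisfies

$$v=t\,\mathcal G\rho_v\tag{4}$$

with a multiplier $t$, which depends continuously on $v$ and has the sign of $\Lambda(v)$. The stationary points of $H_\beta$ are the solutions of (4) for which

$$\beta t=J(v)\,(J(v)-J^*).\tag{5}$$

### 3.1 Uniqueness for Fixed Parameters

We begin with targets that amplify the current.

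**Theorem 1.** *Let $q>1$.*

*(i) For all $V^*$ and $\beta>0$, at most one stationary point of $H_\beta$ satisfies $J/J^*\ge\frac12$.*

*(ii) If $q\le4e^{3/2}$, then $H_\beta$ has exactly one stationary point for all $V^*$ and $\beta>0$.*

*(iii) If $q>4e^{3/2}$, there are a smooth $V^*$ and a $\beta>0$ for which $H_\beta$ has at least two global minimizers.*

*Proof.* A stationary point with $t\ge0$ would have $J/J^0\le1<q$, contradicting (5). For $t=-\tau\le0$, equation (4) characterizes the unique minimizer $v(\tau)$ of $\frac12\|v\|^2+\tau\Lambda(v)$. It is analytic in $\tau$ by the implicit function theorem.

Let $s(\tau)=-\Lambda(v(\tau))$ and $g=\nabla\Lambda(v(\tau))$. For $\tau>0$, differentiation and strict convexity give

$$0<s'=\langle g,(I+\tau\Lambda'')^{-1}g\rangle\le\|g\|^2,\qquad 0=\Lambda(0)>-s+\tau\|g\|^2.$$

Thus $s$ increases and $s/\tau$ decreases, both strictly. Since $M(J^*)\ne\emptyset$, there is a $\tau^*$ with $s(\tau^*)=\log q$. By (5), the stationary points correspond to the solutions $\tau\in(0,\tau^*)$ of

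$$\beta=B(\tau):=\frac{J(J^*-J)}{\tau}=(J^0)^2\,\frac s\tau\,b(s),\qquad b(s)=\frac{e^s(q-e^s)}{s}.\tag{6}$$

The function $B$ is positive on $(0,\tau^*)$, with $B(0+)=\infty$ and $B(\tau^*)=0$. It is strictly decreasing where $J/J^*\ge\frac12$, which proves (i).

Next we compute

$$s^2e^{-s}b'(s)=(q-e^s)(s-1)-se^s=q(s-1)-e^s(2s-1).$$

For $0<s<\log q$ this is negative if $s\le1$. For $s>1$, the function $e^s(2s-1)/(s-1)$ has the minimum $4e^{3/2}$, attained at $s=3/2$. If $q\le4e^{3/2}$, it follows that $b'\le0$ and that $B$ is strictly decreasing. This proves (ii).

If $q>4e^{3/2}$, then $3/2<\log q$ and $b'(3/2)>0$. Let $h/\int h$ tend weakly to $\delta_{1/2}$ through smooth positive densities. For fixed $\tau$, equation (4) bounds $v(\tau)$ uniformly, so $\rho_{v(\tau)}$ also tends to $\delta_{1/2}$. Consequently

$$v(\tau)\to-\tau g_{1/2},\qquad s(\tau)\to\tau/48,\qquad B(\tau)/(J^0)^2\to b(\tau/48)/48.$$

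For some smooth $V^*$ we therefore find $\tau_1<\tau_2<\tau^*$ with $B(\tau_1)<B(\tau_2)$. As $B(0+)=\infty$, the function $B$ is not injective.

Suppose that the minimizer $v(\tau_\beta)$ were unique for every $\beta$. Then $\tau_\beta$ would be continuous in $\beta$, being the unique minimizer of $H_\beta(v(\cdot))$ on $[0,\tau^*]$. By (6), its limits for $\beta\to\infty$ and $\beta\to0$ would be $0$ and $\tau^*$, so it would take every value in $(0,\tau^*)$. The identity $B(\tau_\beta)=\beta$ would then make $B$ injective, a contradiction. ∎

### 3.2 Behavior for Vanishing Parameters

#### Existence of an Exact Order

For $q<1$ the limit problem is not convex. In place of convexity we use the fact that the solution set of (4) is at most one-dimensional. By an *arc* we mean the restriction to $[0,1]$ of a map that is analytic near $[0,1]$, possibly constant. The proof combines a positivity property of fourth-order equations (cf. [LN58]) with a standard argument of analytic bifurcation theory (cf. [BT03]).

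**Lemma 3.** *Every compact set of solutions $(v,t)$ of (4) with $t\neq0$ is covered by finitely many arcs of such solutions.*

*Proof.* For $t<0$ the solutions form the analytic curve found above. For $t>0$ we replace $t$ by $\gamma=t/\int he^v$, so that (4) becomes

$$v_{xxxx}=\gamma he^v,\qquad v=v_{xx}=0\ \text{ on }\{0,1\}.\tag{7}$$

On solutions of (7), convergence in $X\times\mathbb R$ implies convergence in $C^4\times\mathbb R$.

Near a given solution, solve the differential equation with the initial values $(v,v_x,v_{xx},v_{xxx})(0)=(0,\xi,0,\eta)$. The result is analytic in $(\xi,\eta,\gamma)$. Its derivative $y=\partial_\eta v$ solves $y_{xxxx}=\gamma he^vy$ with initial values $(0,0,0,1)$, whence $y\ge x^3/6$. The condition $v(1)=0$ thus determines $\eta$ locally as an analytic function of $(\xi,\gamma)$. The nearby solutions of (7) correspond to the zeros of the analytic function

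$$D(\xi,\gamma)=v_{xx}(1).$$

We claim that $D$ is not identically zero. Fix $\gamma$. Testing (7) with $\sin\pi x$ gives

$$\pi^4\int v\sin\pi x\ge\tfrac12\gamma\min h\int v^2\sin\pi x,$$

which bounds $\int v\sin\pi x$. Concavity gives $v(x)\ge x(1-x)\max v$, so $v$ is bounded. Hence the solutions with this $\gamma$ form a compact set.

If this set had non-isolated points, one of them would have the largest value of $v_x(0)$. At that point the corresponding function $D(\cdot,\gamma)$ has a non-isolated zero, so it vanishes on a whole neighborhood. This produces non-isolated solutions with larger $v_x(0)$, which is impossible. All solutions with fixed $\gamma$ are therefore isolated, and the claim follows.

By the theorems of Weierstrass and Puiseux, the zero set of a nonzero analytic function of two real variables is locally a finite union of arcs. Compactness completes the proof. ∎

**Theorem 2.** *Let $V^*\in H^2(0,1)$, $q>0$ and $q\ne1$. There are an integer $m\ge1$ and finitely many convergent power series in $\beta^{1/m}$, with coefficients in $X$, whose values are precisely the minimizers of $H_\beta$ for all small $\beta>0$. Each of these branches satisfies*

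$$v_\beta=\bar v+\beta^\theta\psi+o(\beta^\theta)\qquad\text{with}\quad\bar v\in M(J^*),\quad\psi\neq0,\quad\theta\in\mathbb Q\cap(0,1].$$

*Proof.* Let $\mathcal I\subset J(X)\setminus\{J^0\}$ be a compact interval with $J^*$ in its interior. By Lemma 1, the elements of $\bigcup_{j\in \mathcal I}M(j)$, paired with their multipliers, form a compact set. It contains all minimizers for small $\beta$. Cover it by arcs as in Lemma 3.

On each arc the function $J(J-J^*)/t$ is analytic, and at a minimizer it equals $\beta$. We discard the arcs on which it vanishes identically. On the others it has finitely many zeros, and it takes small values only near them. On each side of a zero of order $l$ on which it is positive, its inverse is a convergent power series in $\beta^{1/l}$.

This gives finitely many candidate branches, all analytic in a common root $\beta^{1/m}$. The values of $H_\beta$ along them are analytic in $\beta^{1/m}$ too. Their ordering, including ties, is therefore independent of $\beta$ for small $\beta>0$. The branches with the least value are the minimizers.

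By (3), each of them has a limit $\bar v\in M(J^*)$. Since $J$ is locally Lipschitz, (3) also bounds $\|v_\beta-\bar v\|$ from below by a positive multiple of $\beta$. Hence the series has a first nonconstant term, and its exponent is at most $1$. ∎

#### Convergence of Order One

Let $\bar v$ be a limit design with multiplier $t\ne0$, and put $P=t\rho_{\bar v}=\gamma he^{\bar v}$. The operator

$$\mathcal A_P(\phi,c)=\Big(\phi-\mathcal G\big(P(\phi+c)\big),\ -\int P\phi\Big)$$

on $X\times\mathbb R$ is self-adjoint and Fredholm. Up to nonzero scalar factors in $c$ and in the last component, it is the derivative of $(v,\gamma)\mapsto(v-\gamma\mathcal G(he^v),J(v))$.

We call $\bar v$ *nondegenerate* if $\mathcal A_P$ is invertible. In that case the inverse function theorem gives $\|v_\beta-\bar v\|=O(|J(v_\beta)-J^*|)$ on every branch that tends to $\bar v$, so $\theta=1$. A nonzero element $(\phi,c)$ of the kernel satisfies

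$$0<\|\phi\|^2=\int P\phi^2=t\operatorname{Var}_{\rho_{\bar v}}\phi.\tag{8}$$

We first exclude this for very weak and very strong reductions of the current.

**Lemma 4.** *Let $V_n^*\to V^*$ in $H^2$, and let $v_n$ be a limit design for $V^*_n$ and a ratio $q_n\in(0,1)$. If $q_n\to1$ or $q_n\to0$, then $v_n$ is nondegenerate for large $n$.*

*Proof.* If $q_n\to1$, Lemma 1 gives $v_n\to0$. Then $t_n\to0$, and (8) is impossible for large $n$.

Let $q_n\to0$, and write $R_n=\|v_n\|$ and $g=g_{1/2}$. Since $\max v_n\ge\Lambda_n(v_n)=-\log q_n$, we have $R_n\to\infty$. The function $v_n$ maximizes $\Lambda_n$ on the ball of radius $R_n$, because a competitor with a larger value could be scaled down to a feasible design of smaller norm. If $x_n$ is the maximum point of $v_n$, it follows that

$$R_n\|g_{x_n}\|\ge\langle v_n,g_{x_n}\rangle=\max v_n\ge\Lambda_n\big(R_ng/\|g\|\big)=R_n(\|g\|+o(1)).$$

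Hence $x_n\to\frac12$ and $v_n/R_n\to g/\|g\|$ in $X$.

As $g$ has its only maximum at $\frac12$, the densities $\rho_n=\rho_{v_n}$ tend weakly to $\delta_{1/2}$. Thus $v_n/t_n=\mathcal G\rho_n\to g$ in $C^2[0,1]$, and $t_n\to\infty$.

Put $y=\sqrt{t_n}(x-x_n)$. Since $g_{xx}(\frac12)=-\frac14$, the difference $v_n(x)-v_n(x_n)$ tends to $-y^2/8$ for fixed $y$. By the $C^2$ convergence and concavity, it is at most $-c_0y^2$ on the whole interval, with $c_0>0$ independent of $n$. By dominated convergence, all absolute moments of $y$ under $\rho_n$ tend to those of the centered normal law with variance $4$.

For $\|\phi\|=1$ we have $|\phi_x(x)-\phi_x(\frac12)|\le|x-\frac12|^{1/2}$ and

$$\phi_x(\tfrac12)^2=\Big(\int_0^{1/2}x\phi_{xx}-\int_{1/2}^1(1-x)\phi_{xx}\Big)^2\le\frac1{12}.$$

Uniformly in such $\phi$, we obtain

$$t_n\operatorname{Var}_{\rho_n}\phi\le t_n\int(\phi-\phi(x_n))^2\rho_n\le\tfrac13+o(1).$$

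This excludes (8). ∎

We call a ratio $q\neq1$ *exceptional* for $V^*$ if some branch in Theorem 2 has $\theta<1$.

**Theorem 3.** *(i) No ratio $q>1$ is exceptional. For $q>1$ and small $\beta$, the minimizer is unique and is a convergent power series in $\beta$.*

*(ii) Every $V^*\in H^2(0,1)$ has at most finitely many exceptional ratios.*

*(iii) There is an open dense subset of $H^2(0,1)$ whose elements have no exceptional ratio.*

*Proof.* (i) In (6) we have $B'(\tau^*)=-(J^*)^2s'(\tau^*)/\tau^*\ne0$. For small $\beta$ the solution $\tau$ of (6) is therefore unique and analytic at $\beta=0$.

(ii) By Lemma 4, the exceptional ratios lie in a compact subset of $(0,1)$. Choose the interval $\mathcal I$ in the proof of Theorem 2 so that its interior contains all the corresponding targets. On each of the covering arcs, $J$ has finitely many critical values. Suppose that $J^*$ is none of these, and let $v_\beta\to\bar v$ be a branch.

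Along a sequence $\beta_n\to0$ we have $v_{\beta_n}=v(r_n)$ on a single arc, with $r_n\to\bar r$. The derivative of $J$ along the arc is nonzero at $\bar r$. Hence

$$\|v_{\beta_n}-\bar v\|=O(|r_n-\bar r|)=O(|J(v_{\beta_n})-J^*|)=O(\beta_n),$$

and $\theta=1$.

(iii) Let $\mathcal O$ be the set of those $V^*$ for which all limit designs with $q\in(0,1)$ are nondegenerate. Suppose that $V_n^*\to V^*$ and that $v_n$ is a degenerate limit design for $V_n^*$ and $q_n$. By Lemmas 4 and 1, along a subsequence $q_n\to q\in(0,1)$ and $v_n$ tends to a limit design for $V^*$. This design is degenerate, since the non-invertible operators form a closed set. So $\mathcal O$ is open.

To prove density we represent every $V^*\notin\mathcal O$ as a critical value of a Fredholm map. For positive $P\in H^2$, $\phi\in X$ and $c,\ell\in\mathbb R$, set

$$\Psi(P,\phi,c)=\big(\mathcal A_P(\phi,c),\|\phi\|^2\big),\qquad \pi(P,\phi,c,\ell)=\mathcal GP-\log P+\ell,\qquad\mathcal N=\Psi^{-1}(0,1).$$

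The derivative of $(\pi,\Psi)$ is a compact perturbation of the automorphism $(\dot P,\dot\phi,\dot c,\dot\ell)\mapsto(-\dot P/P,\dot\phi,\dot c,\dot\ell)$ of $H^2\times X\times\mathbb R^2$. In particular $\Psi'$ has closed range.

We show that $\Psi'$ is onto at each point of $\mathcal N$. There $z=\phi+c$ is a nontrivial solution of $z_{xxxx}=Pz$, so its zeros are isolated. Let $(\chi,a_0,a_1)$ be orthogonal to the range. The direction $(0,\phi,c)$ gives $a_1=0$, and the directions $(\dot P,0,0)$ give

$$z\chi+a_0\phi=0.$$

If $c=0$, then $\chi\equiv-a_0$, and $\chi(0)=0$ forces $\chi=0$ and $a_0=0$. Now let $c\ne0$. The function $z$ has a zero, since otherwise $\phi=\mathcal G(Pz)$ would have one sign, contrary to $\int P\phi=0$. At this zero $\phi=-c$, so again $a_0=0$ and $\chi=0$.

Thus $\mathcal N$ is a separable Hilbert manifold, and $\pi:\mathcal N\times\mathbb R\to H^2$ is a smooth Fredholm map of index $0$. By the Sard–Smale theorem [Sma65], its regular values are dense.

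Now let $\bar v$ be a degenerate limit design for $V^*$ with $q<1$, and let $(\phi,c)\in\ker\mathcal A_P$. The level set $\{J=J^*\}$ contains a curve $\bar v+w$ with $w=r\phi+r^2\phi_2+O(r^3)$. The constraint reads $\int P(e^w-1)=0$, so $\int P\phi_2=-\frac12\int P\phi^2$. Using $\bar v=\mathcal GP$ and the kernel equation, we find

$$\tfrac12\|\bar v+w\|^2-\tfrac12\|\bar v\|^2=\tfrac12\|w\|^2-\int P(e^w-1-w)=-\frac{r^3}6\int P(\phi^3+3c\phi^2)+O(r^4).$$

By minimality, the cubic form on the right vanishes on the whole kernel. Fix a kernel element with $\|\phi\|=1$, put $z=\phi+c$, and differentiate the cubic form within the kernel. This gives

$$\int Pz^2\chi+c'\int Pz\phi=0\qquad\text{for all }(\chi,c')\in\ker\mathcal A_P.$$

By the Fredholm alternative, the equation

$$\mathcal A_P(\dot\phi,\dot c)=\Big(\mathcal G(Pz^2),\int Pz\phi\Big)$$

has a solution. Adding a multiple of $(\phi,c)$, we arrange $\langle\phi,\dot\phi\rangle=0$. Then $(Pz,\dot\phi,\dot c,c)$ is a nonzero tangent vector to $\mathcal N\times\mathbb R$ at $(P,\phi,c,\log\gamma)$, and $\pi'$ maps it to $\mathcal G(Pz)-z+c=0$. Since the index is $0$, the point $V^*=\pi(P,\phi,c,\log\gamma)$ is a critical value. Hence $\mathcal O$ contains all regular values. ∎

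#### Slow Convergence

We now show that exceptional ratios can lie anywhere in $(0,1)$. The construction concentrates $h$ near $k$ closely spaced points, placed at the nodes of a Gauss–Hermite rule. The idea of producing flat minima by matching Gaussian moments comes from the work of Ellis and Newman on Curie–Weiss models [EN78].

**Theorem 4.** *For every $q\in(0,1)$ and every integer $k\ge2$ there is a $V^*\in C^\infty[0,1]$ with the following property. For $J^*=qJ^0$ there is exactly one limit design $\bar v$, and the minimizers of $H_\beta$ satisfy*

$$\|v_\beta-\bar v\|\asymp\|C_\beta-\bar C\|_{L^2}\asymp\beta^{1/(2k-1)}\qquad(\beta\to0).$$

*Proof. Step 1: a family of measures.* Let $\nu_0$ be the $k$-point Gauss rule for the standard normal law. It reproduces the moments up to order $2k-1$ and falls short of the next one by $k!$. For $\xi\neq0$ the function $y\mapsto e^{\xi y}$ has a positive derivative of order $2k$. Away from the nodes it therefore exceeds its Hermite interpolant of degree $2k-1$. With $L_0(\xi)=\log\int e^{\xi y}d\nu_0$, these facts give

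$$\omega(\xi):=\tfrac12\xi^2-L_0(\xi)>0\quad(\xi\ne0),\qquad\omega(\xi)=\frac{k!}{(2k)!}\xi^{2k}+O(\xi^{2k+1}).\tag{9}$$

The moments of orders $0,\dots,2k-1$ are local coordinates for the nodes and weights, since the Jacobian is a confluent Vandermonde matrix with columns multiplied by positive numbers. Passing from moments to cumulants, we obtain a smooth family of probability measures $\nu_p=\sum_{i=1}^k w_i\delta_{y_i}$. It is indexed by $p$ in a small closed ball about $0\in\mathbb R^{2k-1}$, and $L_p(\xi)=\log\int e^{\xi y}d\nu_p$ satisfies

$$L_p^{(l)}(0)=L_0^{(l)}(0)+p_l,\qquad 1\le l\le2k-1.$$

In Steps 2–4 all limits refer to $\varepsilon\to0$ and are uniform in $p$.

*Step 2: the device.* Put

$$a=\tfrac13,\quad\kappa=\frac3{a(1-a)},\quad\hat v=\frac{\kappa}{\varepsilon^2}g_a,\quad x_i=a+\varepsilon y_i,\quad\mu=\sum_i w_ie^{-\hat v(x_i)}\delta_{x_i}.$$

The mass $|\mu|$ tends to $0$, so $c=(q-|\mu|)/(1-q)$ is positive for small $\varepsilon$. Replace each atom of $\mu+c\delta_0$ by a Gaussian, restricted to $[0,1]$ and normalized to the same mass. Choose the common width, depending only on $\varepsilon$, so small that the resulting smooth positive function $h$ satisfies

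$$\Big|\int fh-\int f\,d\mu-cf(0)\Big|\le e^{-1/\varepsilon^3}\|f_x\|_\infty\qquad(f\in C^1).\tag{10}$$

Let $V^*=-\log h$. Since $\int h=|\mu|+c=q(1+c)$, the constraint $J=qJ^0$ reads $\int he^v=1+c$.

Write $v=\hat v+\psi/\varepsilon$ and define

$$\sigma(\psi)=\varepsilon\log\Big(\int he^v-c\Big),\qquad L(\psi)=\frac{\sigma(\psi)-\psi(a)}\varepsilon,\qquad E(\psi)=\tfrac12\|\psi\|^2-\kappa L(\psi).$$

The constraint becomes $\sigma=0$, and

$$\tfrac{\varepsilon^2}2\big(\|v\|^2-\|\hat v\|^2\big)=\tfrac12\|\psi\|^2+\frac\kappa\varepsilon\psi(a)=E(\psi)+\frac\kappa\varepsilon\sigma(\psi).$$

Minimizing $\|v\|$ at fixed current is thus the same as minimizing $E$ at fixed $\sigma$.

Let $K=2\kappa\|g_a\|+1$. For $\|\psi\|\le K/\varepsilon$, real or complex, we have $\|v\|=O(\varepsilon^{-2})$, and (10) gives

$$e^{L(\psi)}=\sum_iw_ie^{(\psi(x_i)-\psi(a))/\varepsilon}+O\big(e^{-1/(2\varepsilon^3)}\big).$$

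The exponents equal $y_i\psi_x(a)+O(\sqrt\varepsilon\|\psi\|)$. For real $\psi$ in this ball, $L$ is therefore well defined and

$$|L(\psi)|\le K_1\|\psi\|+1,\tag{11}$$

with $K_1$ independent of $\varepsilon$. Moreover $L(\psi)-L_p(\psi_x(a))\to0$ uniformly on bounded real sets. The same convergence holds on a small fixed complex ball. By Cauchy's estimates it holds with all derivatives on a smaller ball.

*Step 3: a flat local minimum.* Let $z$ be the orthogonal projection of $\psi$ onto $\{\phi\in X:\phi(a)=\phi_x(a)=0\}$. Minimizing $\int\psi_{xx}^2$ separately on $(0,a)$ and $(a,1)$ yields

$$\|\psi\|^2=Q(\psi(a),\psi_x(a))+\|z\|^2,\qquad Q(\sigma,\xi)=\frac{3(\sigma-a\xi)^2}{a^3}+\frac{3(\sigma+(1-a)\xi)^2}{(1-a)^3}.$$

Here $Q(0,\xi)=\kappa\xi^2$, and $\partial_\sigma\partial_\xi Q\ne0$ because $a\ne\frac12$.

The map $\psi\mapsto(\sigma(\psi),\psi_x(a),z)$ converges near $0$, with all derivatives, to the linear isomorphism $\psi\mapsto(\psi(a),\psi_x(a),z)$. For small $\varepsilon$ it provides coordinates $(\sigma,\xi,z)$ on a fixed box $U=\{|\sigma|,|\xi|,\|z\|<r\}$, which covers a fixed neighborhood of $\psi=0$. We take $r$ so small that $\omega^{(2k)}\ge k!/2$ on $[-r,r]$. On $U$,

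$$E-\big[\tfrac12Q(\sigma,\xi)-\kappa L_p(\xi)+\tfrac12\|z\|^2\big]\to0$$

with all derivatives. Hence $E$ is uniformly convex in $z$. By the implicit function theorem it has a unique minimizer $z(\sigma,\xi)$, which tends to $0$ with all derivatives. The function $f(\sigma,\xi)=E(\sigma,\xi,z(\sigma,\xi))$ then satisfies

$$f-\tfrac12Q+\kappa L_p\to0$$

with all derivatives, and its derivatives depend continuously on $p$.

In particular $\partial_\xi^lf(0,0)=-\kappa p_l+o(1)$ for $1\le l\le2k-1$. Brouwer's theorem, applied to $p\mapsto p+\kappa^{-1}(\partial_\xi^lf(0,0))_l$, gives a parameter $p_\varepsilon\to0$ for which these derivatives vanish. With this choice, and for small $\varepsilon$,

$$\partial_\xi^lf(0,0)=0\quad(1\le l<2k),\qquad\partial_\xi^{2k}f(0,\cdot)>0\ \text{ on }(-r,r),\qquad\partial_\sigma\partial_\xi f(0,0)\neq0.\tag{12}$$

The point $\bar\psi$ with coordinates $(0,0,z(0,0))$ is therefore the only minimizer of $E$ on $U\cap\{\sigma=0\}$. Also $\bar\psi\to0$ and $E(\bar\psi)\to0$. Put $\bar v=\hat v+\bar\psi/\varepsilon$.

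*Step 4: the minimum is global.* Let $v=\hat v+\psi/\varepsilon$ be any limit design. From $\|v\|\le\|\bar v\|$ we get $\|\psi\|\le K/\varepsilon$ and $E(\psi)\le E(\bar\psi)=o(1)$. By (11), $\psi$ is bounded, and so $\psi(a)=-\varepsilon L(\psi)\to0$. Consequently

$$E(\psi)=\kappa\,\omega(\psi_x(a))+\tfrac12\|z\|^2+o(1).$$

Now (9) forces $\psi\to0$. For small $\varepsilon$ the point $\psi$ thus lies in $U$ and equals $\bar\psi$. We fix such an $\varepsilon$, so that $M(J^*)=\{\bar v\}$.

*Step 5: the rate.* By Lemma 1, $v_\beta\to\bar v$. Its coordinates satisfy $|\sigma_\beta|\asymp|J(v_\beta)-J^*|\asymp\beta$. Since $v_\beta\in M(J(v_\beta))$, we have $z_\beta=z(\sigma_\beta,\xi_\beta)$ and $\partial_\xi f(\sigma_\beta,\xi_\beta)=0$. By (12), the last equation has the form

$$(b_1+o(1))\,\sigma_\beta+(b_2+o(1))\,\xi_\beta^{2k-1}=0\qquad(\beta\to0)$$

with $b_1b_2\ne0$. Hence $\|v_\beta-\bar v\|\asymp|\sigma_\beta|+|\xi_\beta|\asymp\beta^{1/(2k-1)}$. Lemma 2 gives the same order for the doping. ∎

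*Remark.* Already the case $k=2$ contradicts estimate (27) of [BHP07]. The proof given there uses that the limit design minimizes the Lagrangian, which does not follow from the existence of multipliers in a nonconvex problem. We have not determined which exponents other than $1,\frac13,\frac15,\dots$ occur.

## 4 Other Functionals and Devices

Lemma 3 relies on the ordinary differential equation (7). Under (A) alone we can still find the exact order of

$$e(\beta)=\sup\{\operatorname{dist}(v_\beta,M(J^*)):v_\beta\text{ minimizes }H_\beta\},$$

with $H_\beta$ as in (2). We use the following facts about definability in the o-minimal structure $\mathbb R_{\rm an}$ (see [DM96]).

- Analytic functions restricted to compact boxes are definable, and so is every set described by a first-order formula in definable objects.
- A definable set has a finite Whitney stratification into definable $C^1$ manifolds. A definable $C^1$ function on such a manifold has finitely many critical values.
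- A positive definable function of $\beta$ equals $(c+o(1))\beta^\theta$ as $\beta\downarrow0$, for some $c>0$ and $\theta\in\mathbb Q$.

The last part of the proof below is a special case of the argument behind Ioffe's Sard theorem [Iof07].

**Theorem 5.** *Assume (A), and let $J^*\in J(X)\setminus\{J^0\}$. Then $e(\beta)=(c+o(1))\beta^\theta$ as $\beta\to0$, with $c>0$ and $\theta\in\mathbb Q\cap(0,1]$. The targets for which $\theta<1$ have no accumulation point in $J(X)$.*

*Proof.* Fix a compact interval $\mathcal I\subset J(X)$, and let $J^*$ lie in its interior. By Lemma 1 the set $\mathcal M=\bigcup_{j\in \mathcal I}M(j)$ is compact. Its elements solve $v-t\nabla J(v)=0$, with $t$ depending continuously on $v$. By (A), the derivative of this equation with respect to $v$ is a compact perturbation of the identity.

The analytic Lyapunov–Schmidt reduction and compactness therefore give finitely many compact finite-dimensional boxes $K_i$, and maps $\Phi_i$ into $X$ analytic near $K_i$, such that $\mathcal M\subset\bigcup_i\Phi_i(K_i)$.

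The functions $J(\Phi_i(x))$, $\|\Phi_i(x)\|^2$ and $\|\Phi_i(x)-\Phi_l(y)\|^2$ are analytic. Membership in $M(j)$ for $j\in\mathcal I$, and minimality for $H_\beta$ with small $\beta$, can be tested against the points of $\bigcup_l\Phi_l(K_l)$ alone. Hence the compact sets $S_i=K_i\cap\Phi_i^{-1}(\mathcal M)$ are definable, and so is $e$ near $0$. By (3), $e(\beta)$ tends to $0$ and is bounded below by a positive multiple of $\beta$. This proves the first assertion.

Stratify each $S_i$, and exclude the finitely many $J^*$ that are critical values of some $f=J\circ\Phi_i$ on some stratum. By compactness and Whitney's condition (a), there are $\eta,c_1>0$ such that the gradient of $f$ along the strata has norm at least $2c_1$ wherever $|f-J^*|\le\eta$.

For small $\beta$, write $v_\beta=\Phi_i(x_0)$ with $x_0\in S_i$ and $|f(x_0)-J^*|\le\eta$. Let $x$ minimize $|f(x)-J^*|+c_1|x-x_0|$ over $S_i$. Then $|f(x)-J^*|\le\eta$. In fact $f(x)=J^*$, since otherwise a small step within the stratum of $x$ would lower the value. Hence $\Phi_i(x)\in M(J^*)$ and

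$$c_1|x-x_0|\le|f(x_0)-J^*|=O(\beta).$$

As $\Phi_i$ is Lipschitz on $K_i$, we obtain $e(\beta)=O(\beta)$. ∎

**Corollary.** *The conclusions of Theorem 5 hold, for attainable targets $J^*\neq J^0$, in the following cases.*

*(i) The functional $G_\alpha$ for the diode of Section 2, with $\alpha$ in place of $\beta$ and the doping error measured in $H^1$. Here every ratio $q>0$ is attainable.*

*(ii) The functional $H_\beta$ for the total current of a one-dimensional bipolar diode without recombination, with fixed contact data at nonzero bias and $V^*(0)\ne V^*(1)$.*

*(iii) The functional $H_\beta$, with penalty $\|\Delta(V-V^*)\|_{L^2}^2$ and bounded $V^*$, for a unipolar device on a bounded Lipschitz domain $\Omega$ in two or three dimensions. The device has two relatively open contacts with disjoint closures, on which $V=V^*$ and $u$ takes constant values $u_0\ne u_1$. The rest of the boundary is insulating.*

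*Proof.* We verify (A) in each case.

(i) Take $v=C-C^*$, $X=H^1_0$ and $Y=L^2$. By Lemma 2 the current is analytic on $Y$ with nonzero derivative, and $X$ is dense in $Y$. The potentials $V^*+r\sin\pi x$, $r\in\mathbb R$, have $C-C^*\in X$ and attain every positive ratio.

(ii) Take $X$ and $Y$ as in Section 3. The total current is

$$J=\frac{d_n}{\int e^{-V}}+\frac{d_p}{\int e^{V}},$$

where $(d_n,d_p)\neq(0,0)$ is fixed by the contact data. Its derivative is integration against a nontrivial linear combination of $e^{-V}$ and $e^V$. This vanishes only if $V$ is constant, which the boundary values exclude.

(iii) Let $Y=L^\infty(\Omega)$. Let $X$ consist of the weak solutions of $-\Delta v=f\in L^2(\Omega)$ with homogeneous mixed boundary conditions, normed by $\|f\|_{L^2}$. By Stampacchia's estimate [Sta65], the map $f\mapsto v$ is bounded from the dual of $W^{1,5/4}(\Omega)$ to $L^\infty(\Omega)$. Since $L^2$ embeds compactly in this dual, $X$ embeds compactly in $Y$.

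The solution $u\in H^1$ of $\nabla\cdot(e^V\nabla u)=0$ is analytic in $V\in Y$. So is the current, and

$$J=\frac1{u_1-u_0}\int_\Omega e^V|\nabla u|^2,\qquad J'(V)\phi=\frac1{u_1-u_0}\int_\Omega e^V|\nabla u|^2\phi .$$

The derivative does not vanish on $C_c^\infty(\Omega)\subset X$. ∎

## References

- [Ber82] Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982).
- [BHP07] Burger, M., Hinze, M., Pinnau, R.: Optimization models for semiconductor dopant profiling, in: Cercignani, C., Gabetta, E. (eds.): Transport Phenomena and Kinetic Theory. Birkhäuser, Boston (2007).
- [BM25] Basu, S., Mohammad-Nezhad, A.: On the convergence of critical points on real algebraic sets and applications to optimization, arXiv:2506.20565 (2025).
- [BP03] Burger, M., Pinnau, R.: Fast optimal design of semiconductor devices, SIAM J. Appl. Math. 64, 108–126 (2003).
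- [BT03] Buffoni, B., Toland, J.: Analytic Theory of Global Bifurcation. Princeton University Press (2003).
- [DIL16] Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26, 513–534 (2016).
- [DM96] van den Dries, L., Miller, C.: Geometric categories and o-minimal structures, Duke Math. J. 84, 497–540 (1996).
- [EKN89] Engl, H.W., Kunisch, K., Neubauer, A.: Convergence rates for Tikhonov regularisation of non-linear ill-posed problems, Inverse Problems 5, 523–540 (1989).
- [EN78] Ellis, R.S., Newman, C.M.: Limit theorems for sums of dependent random variables occurring in statistical mechanics, Z. Wahrsch. Verw. Gebiete 44, 117–139 (1978).
- [GS92] Gajewski, H., Sommrey, J.: On the uniqueness of solutions of van Roosbroeck equations, ZAMM 72, 151–153 (1992).
- [HP02] Hinze, M., Pinnau, R.: An optimal control approach to semiconductor design, Math. Models Methods Appl. Sci. 12, 89–107 (2002).
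- [Iof07] Ioffe, A.D.: A Sard theorem for tame set-valued mappings, J. Math. Anal. Appl. 335, 882–901 (2007).
- [LN58] Leighton, W., Nehari, Z.: On the oscillation of solutions of self-adjoint linear differential equations of the fourth order, Trans. Amer. Math. Soc. 89, 325–377 (1958).
- [Neu89] Neubauer, A.: Tikhonov regularisation for non-linear ill-posed problems: optimal convergence rates and finite-dimensional approximation, Inverse Problems 5, 541–557 (1989).
- [Sma65] Smale, S.: An infinite dimensional version of Sard's theorem, Amer. J. Math. 87, 861–866 (1965).
- [Sta65] Stampacchia, G.: Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus, Ann. Inst. Fourier 15, 189–257 (1965).
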